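\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rot}{rot}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\tg}{\mathrm{t}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\title{Multiplicity and Growth of Maxwell Eigenvalues\\ on Star-Shaped Cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

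\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which finite sequences can be the lowest Maxwell eigenvalues of an empty, perfectly conducting cavity that is star-shaped with respect to a ball. We show that every sequence $0<\nu_1\le\dots\le\nu_m<9\nu_1$ is attained exactly by a star-shaped polyhedron without symmetry. In particular, the principal eigenvalue can have any multiplicity. The same sequences are attained by the lowest order edge element method on arbitrarily fine shape-regular meshes, with a polyhedron that depends on the mesh size. In the opposite direction, we prove that $\lambda_n\le C(n/j)^2\lambda_j$ for all $j\le n$ and all cavities of this class, with an absolute constant $C$. The exponent is optimal, and up to constant factors this inequality is the only restriction on finitely many eigenvalues.
\end{abstract}

\section{Introduction}

The resonances of an empty cavity with perfectly conducting walls are described by the Maxwell eigenvalue problem
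\begin{equation}\label{eq:maxwell}
\curl\curl\bu=\lambda\bu\ \text{ in }\Omega,\qquad
\dv\bu=0\ \text{ in }\Omega,\qquad
\bm n\times\bu=\bm0\ \text{ on }\partial\Omega ,
\end{equation}
where $\Omega\subset\R^3$ is a bounded Lipschitz domain with outward unit normal $\bm n$. We write $\lambda_1\le\lambda_2\le\cdots$ for the positive eigenvalues, repeated according to multiplicity.

The analysis of fast eigensolvers depends on the position of the first few eigenvalues. Liang, Xu and Zhang \cite{LXZ} study an adaptive multilevel preconditioned Helmholtz--Jacobi--Davidson (PHJD) method on simply connected polyhedra with connected boundary. They assume that $\lambda_1$ is simple, and they support this assumption by the practical observation that a multiple principal eigenvalue goes together with a symmetry. One of their test cases points to another source of multiplicity. It is a cube from which a bar has been removed, and the computed eigenvalue approaches $1/4$, the eigenvalue of a transverse electromagnetic (TEM) mode. With $m$ disjoint parallel bars in any position, the eigenvalue $1/4$ has multiplicity at least $m$ (see \cite{CD}). Such a cavity is not simply connected. We ask whether the mechanism survives in star-shaped domains, a class that contains the Fichera corner and has no topology at all. More generally, what does star-shapedness force on the low spectrum?

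Prescribing eigenvalues is a classical subject. Colin de Verdi\`ere \cite{CdV87} prescribes finitely many Laplace eigenvalues with multiplicities on closed manifolds of dimension at least three, using a transversality condition that goes back to Arnold \cite{CdV88}. Gu\'erini \cite{Gue} prescribes finitely many simple eigenvalues of the Hodge Laplacian on Euclidean domains. His result covers \eqref{eq:maxwell} and shows that $\lambda_2/\lambda_1$ is unbounded on general cavities. For the Hodge Laplacian on closed manifolds, Jammes constructs double eigenvalues in dimension at least three \cite{Jam1} and arbitrary multiplicities in dimension at least six \cite{Jam2}. Recently, Chen, Long and Zhang \cite{CLZ} have realized any finite list $1,m_1,\dots,m_\ell$ of multiplicities for the Dirichlet Laplacian on smooth star-shaped domains in dimension at least three. There the principal eigenvalue is necessarily simple. For the $\curl$ operator on star-shaped domains, the earlier work that we know of concerns lower bounds for $\lambda_1$ (see \cite{Licht} and its references).

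In this paper, we prove two results for domains that are star-shaped with respect to a ball. Theorem \ref{thm:A} states that every sequence $0<\nu_1\le\dots\le\nu_m<9\nu_1$ is the beginning of the spectrum of such a polyhedron without symmetry, and it gives an analogue for edge elements. Theorem \ref{thm:B} states that
\begin{equation}\label{eq:growth}
\lambda_n\le C\,(n/j)^2\,\lambda_j,\qquad 1\le j\le n,
\end{equation}
with an absolute constant $C$, and that every finite sequence obeying an inequality of this form is attained up to constant factors. Thus star-shapedness puts no restriction on multiplicities, but it does restrict growth. For comparison, the Dirichlet Laplacian satisfies $\lambda_n\le Cn^{2/3}\lambda_1$ on every bounded domain of $\R^3$ \cite{CY}, and a quadratic law for $\lambda_n/\lambda_1$ holds for the scalar Laplacian under nonnegative Ricci curvature \cite{Liu}.

Three difficulties have to be overcome. First, a star-shaped domain has no TEM modes. We use cones with holes, which carry TEM modes and become star-shaped when a small ball is added at the vertex. Second, this change splits the multiple eigenvalues. We restore them exactly by moving the outer wall, which is possible because the products of harmonic fields on the cross-section are linearly independent. Third, multiplying an eigenfunction by a scalar function may produce a field that is almost a gradient, so the usual trial functions do not give \eqref{eq:growth}. We use integration along rays to build fields with a definite radial energy flux, and we show that their modulations stay away from the kernel of $\curl$.

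Section 2 contains the model problems and two radial potential operators. The cavities are constructed in Section 3. The main results are stated and proved in Section 4, and Section 5 gives examples. A spectral convergence lemma is proved in the appendix.

\section{Model problems and preliminaries}

We write $\bm x=r\xh$ with $r=|\bm x|$ and $\xh\in\Sp$. Throughout, a domain is called \emph{star-shaped} if, after a translation,
\[
\Omega=\{r\xh:\ 0\le r<R(\xh)\}
\]
for a Lipschitz function $R:\Sp\to(0,\infty)$. Equivalently, $\Omega$ is bounded and star-shaped with respect to a ball. A polyhedron has this property if $\bm x\cdot\bm n>0$ on every face. A domain is \emph{without symmetry} if the identity is the only Euclidean isometry that preserves it.

Let $\Omega$ be star-shaped, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the $L^2$ inner product and norm. The kernel of $\curl$ is $\nabla H^1(\Omega)$ in $\bH(\curl;\Omega)$ and $\nabla H_0^1(\Omega)$ in $\bH_0(\curl;\Omega)$. Put $k_i=\sqrt{\lambda_i}$, choose real orthonormal eigenfunctions $\bE_i$ of \eqref{eq:maxwell}, and define $\bH_i$ by
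\[
\curl\bE_i=k_i\bH_i,\qquad \curl\bH_i=k_i\bE_i .
\]
Then $\{\bE_i\}$ and $\{\bH_i\}$ are orthonormal bases of $(\nabla H_0^1(\Omega))^\perp$ and $(\nabla H^1(\Omega))^\perp$, respectively (see \cite{Monk}). For real or complex $\bu\in\bH_0(\curl;\Omega)$ and $\bv\in\bH(\curl;\Omega)$, with coefficients $u_p=(\bu,\bE_p)$ and $v_p=(\bv,\bH_p)$, we have
\begin{equation}\label{eq:expand}
\|\curl\bu\|^2=\sum_p k_p^2|u_p|^2,\quad
\|\curl\bv\|^2=\sum_p k_p^2|v_p|^2,\quad
(\curl\bv,\bu)=(\bv,\curl\bu)=\sum_p k_pv_p\overline{u_p}.
\end{equation}
We also use the seminorm
\[
|\bv|_\Omega:=\inf_{\varphi\in H^1(\Omega)}\|\bv-\nabla\varphi\|=\Big(\sum_p|v_p|^2\Big)^{1/2}.
\]
The $\lambda_i$ are the min-max values of $\|\curl\bv\|^2/|\bv|_\Omega^2$ modulo gradients, with no boundary condition on $\bv$. This is the form of the min-max principle used by Dodziuk \cite{Dod}.

For a tetrahedral mesh $\mathcal T_h$ of a polyhedron $\Omega$, let $V_h\subset\bH_0(\curl;\Omega)$ be the lowest order edge element space of the first family. We denote by $\lambda_{1,h}\le\lambda_{2,h}\le\cdots$ the positive eigenvalues of
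\[
(\curl\bu_h,\curl\bv_h)=\lambda_h(\bu_h,\bv_h)\qquad\forall\,\bv_h\in V_h .
\]
We need the following known result (see \cite{Boffi,CFR}).

\begin{theorem}\label{thm:fem}
Let $\Omega$ be a star-shaped polyhedron, and let $\{\mathcal T_h\}$ be shape-regular and quasi-uniform. As $h\to0$, $\lambda_{i,h}\to\lambda_i$ for every $i$. For every eigenvalue, the span of the corresponding discrete eigenfunctions converges to the eigenspace in the gap metric of $\bH(\curl;\Omega)$.
\end{theorem}

Next we introduce polar components. For a field $\bv$, set
\[
v_r=\bv\cdot\xh,\qquad \bv^\tg=r(\bv-v_r\xh).
\]
We regard them as functions on $(0,\infty)\times\Sp$, extended by zero outside $\Omega$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*$ refer to $L^2((0,\infty)\times\Sp,dr\,d\xh)$. With $\nabla_S$, $\dv_S$ and $\rot_S$ acting on the unit sphere, we have
\begin{equation}\label{eq:polar}
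\begin{gathered}
\|\bv\|^2=\|\bv^\tg\|_*^2+\|rv_r\|_*^2,\qquad
(\nabla\varphi)^\tg=\nabla_S\varphi,\qquad
r^2\dv\bv=\partial_r(r^2v_r)+\dv_S\bv^\tg,\\
(\curl\bv\times\xh)^\tg=\partial_r\bv^\tg-\nabla_Sv_r,\qquad
r^2(\curl\bv)_r=\rot_S\bv^\tg ,
\end{gathered}
\end{equation}
where derivatives are taken inside $\Omega$. For $\tau\ge0$, define
\[
J_\tau f(r)=\int_0^re^{-\tau(r-s)}f(s)\,ds,\qquad
J_\tau^*f(r)=\int_r^\infty e^{-\tau(s-r)}f(s)\,ds .
\]
For $\tau>0$, these operators are mutually adjoint and have norm at most $1/\tau$. Since $\Omega$ is star-shaped, the values of $J_\tau f$ in $\Omega$ depend only on $f|_\Omega$, and $J_\tau^*f$ vanishes outside $\Omega$ whenever $f$ does.

\begin{lemma}\label{lem:pot}
Let $\Omega$ be star-shaped.

{\rm(a)} For $\bv\in\bH(\curl;\Omega)$, define $P\bv$ by $(P\bv)_r=0$ and $(P\bv)^\tg=J_0(\curl\bv\times\xh)^\tg$ in $\Omega$. Then $\bv-P\bv\in\nabla H^1(\Omega)$.

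{\rm(b)} Let $\sigma>0$, and let $\chi(r)$ be $0$ for $r\le1/\sigma$, $1$ for $r\ge2/\sigma$, and linear in between. For $\bu\in\bH_0(\curl;\Omega)$, define $Z_\sigma\bu$ by
\[
(Z_\sigma\bu)_r=0,\qquad (Z_\sigma\bu\times\xh)^\tg=\sigma\chi J_\sigma^*(\curl\bu)^\tg .
\]
Then $Z_\sigma\bu\in\bH_0(\curl;\Omega)$, $\|Z_\sigma\bu\|\le\|\curl\bu\|$ and $\|\curl Z_\sigma\bu\|\le4\sigma\|\curl\bu\|$.
\end{lemma}

\begin{proof}
Part (a) is the classical Poincar\'e formula. For smooth $\bv$, \eqref{eq:polar} gives $P\bv=\bv-\nabla\int_0^1\bv(t\bm x)\cdot\bm x\,dt$. The general case follows by density, since $\|P\bv\|\le(\max R)\|\curl\bv\|$.

For (b), by density we may take $\bu\in C_c^\infty(\Omega)^3$. Put $\bm B=\curl\bu$ and write $Z_\sigma\bu=\sigma\chi\bm z$, where $z_r=0$ and $\bm z^\tg=\xh\times J_\sigma^*\bm B^\tg$. The field $\chi\bm z$ is Lipschitz and has compact support in $\Omega$, and $\sigma\|\bm z\|\le\|\bm B\|$. Let $g=r^2B_r$. From \eqref{eq:polar}, $\rot_S(\xh\times\cdot)=\dv_S$ and $\dv\bm B=0$, we obtain
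\[
(\curl\bm z\times\xh)^\tg=\xh\times(\sigma J_\sigma^*\bm B^\tg-\bm B^\tg),\qquad
r^2(\curl\bm z)_r=-J_\sigma^*\partial_rg=g-\sigma J_\sigma^*g .
\]
For $s\ge r$ we have $\chi(r)s/r\le1+\sigma(s-r)$, and $\int_0^\infty\sigma e^{-\sigma t}(1+\sigma t)\,dt=2$. Young's inequality therefore gives $\|r^{-1}\chi\sigma J_\sigma^*g\|_*\le2\|rB_r\|_*$. Hence $\|\chi\curl\bm z\|\le3\|\bm B\|$. Finally, $\|\nabla\chi\times\bm z\|\le\sigma\|\bm z\|\le\|\bm B\|$.
\end{proof}

\section{The conical cavities}

In this section, we describe the model cavities and the polyhedra obtained from them. The models are conical versions of the quarter-wave coaxial resonator of microwave engineering.

\subsection{TEM modes}

Let $\mu_1,\dots,\mu_Q>0$ and positive integers $m_1,\dots,m_Q$ be given. Choose smooth connected domains $\Sigma_q\subset\Sp$ with disjoint closures, where $\Sigma_q$ has $m_q+1$ boundary curves. Set
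\[
\Sigma=\bigcup_q\Sigma_q,\qquad R_q=\frac{\pi}{2\sqrt{\mu_q}},\qquad
\cC=\bigcup_q\{r\xh:\ 0<r<R_q,\ \xh\in\Sigma_q\}.
\]
Let $\mathcal H_q$ be the space of tangent fields $\bm\eta$ on $\Sigma_q$ that satisfy $\rot_S\bm\eta=\dv_S\bm\eta=0$ and are tangent to $\partial\Sigma_q$. It has dimension $m_q$, and its elements are smooth up to the boundary. Every smooth tangent field $\bm\alpha$ on $\overline{\Sigma_q}$ has the $L^2(\Sigma_q)$-orthogonal Hodge decomposition
\begin{equation}\label{eq:hodge}
\bm\alpha=\bm\eta+\nabla_S\phi+\bm\beta,\qquad
\|\phi\|\le c_\Sigma\|\nabla_S\phi\|,\qquad
\|\bm\beta\|\le c_\Sigma\|\rot_S\bm\alpha\| .
\end{equation}
Here $\bm\eta\in\mathcal H_q$, $\phi$ has mean zero, $\bm\beta\in\xh\times\nabla_SH_0^1(\Sigma_q)$, and $c_\Sigma$ is the largest of the Poincar\'e and Friedrichs constants of the $\Sigma_q$.

Let $\bm\eta$ run through an orthonormal basis of $\mathcal H_q$, and let $\kappa=(2l-1)\sqrt{\mu_q}$ with $l\ge1$. The TEM modes are the fields, supported in the $q$-th cone and with zero radial components, that are given by
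\begin{equation}\label{eq:tem}
(\bH^*)^\tg=\sqrt{2/R_q}\,\sin(\kappa r)\,\bm\eta,\qquad
(\bE^*\times\xh)^\tg=\sqrt{2/R_q}\,\cos(\kappa r)\,\bm\eta .
\end{equation}
By \eqref{eq:polar}, $\curl\bH^*=\kappa\bE^*$ in $\cC$. We number the modes as $(\bE_i^*,\bH_i^*)$, with profiles $\bm\eta_i$, so that the values $\lambda_i^*=\kappa_i^2$ are nondecreasing. Thus $(\lambda_i^*)$ consists of
\[
\mu_q,\ 9\mu_q,\ 25\mu_q,\ \dots\qquad\text{(each $m_q$ times, $1\le q\le Q$)}.
\]
Both $\{\bE_i^*\}$ and $\{\bH_i^*\}$ are orthonormal. We write $I_q$ for the set of indices of the $m_q$ modes with $l=1$ in the $q$-th cone.

Fix an integer $M\ge1$. By shrinking each $\Sigma_q$ in a stereographic chart, we arrange that
\begin{equation}\label{eq:thin}
2c_\Sigma^2\,(\max_qR_q)^2\,\lambda_M^*\le1 .
\end{equation}
We also choose the boundary curves so that no orthogonal map other than the identity preserves $\Sigma$. An isometry of $\overline\cC$ preserves the spherical part of its boundary and hence fixes the origin. So $\overline\cC$ is without symmetry.

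For a Lipschitz field $\bm\xi$, put $\Theta(\bm\xi)=D\bm\xi+D\bm\xi^{\mathsf T}-(\dv\bm\xi)I$. Let $\mathcal S$ be the space of tuples $S=(S_1,\dots,S_Q)$, where $S_q$ is a real symmetric matrix indexed by $I_q$. The next lemma is the transversality property of \cite{CdV88} for TEM modes.

\begin{lemma}\label{lem:trans}
There is a linear map $S\mapsto\bm\xi_S$ from $\mathcal S$ to the smooth fields with compact support in $\{r\xh:r>0,\ \xh\in\Sigma\}$ such that
\[
\mu_q\int_\cC\big(\Theta(\bm\xi_S)\bH_i^*\cdot\bH_j^*+\Theta(\bm\xi_S)\bE_i^*\cdot\bE_j^*\big)\,d\bm x=(S_q)_{ij}
\qquad\forall\, i,j\in I_q,\ 1\le q\le Q .
\]
\end{lemma}

\begin{proof}
The cones are disjoint, so we may consider one $q$. Take $\bm\xi=f(\xh)\rho(r)\xh$, with $f\in C_c^\infty(\Sigma_q)$, $\rho\in C_c^\infty(0,\infty)$ and $\rho(R_q)=1$. On the plane $\xh^\perp$, the bilinear form of $D\bm\xi$ is $f\rho/r$ times the inner product, and $\dv\bm\xi=f(\rho'+2\rho/r)$. So the form of $\Theta(\bm\xi)$ on this plane is $-f\rho'$ times the inner product. By \eqref{eq:tem} and $\sin^2+\cos^2=1$, the integral over $\cC$ equals
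\[
-\frac2{R_q}\int_{\Sigma_q}f\,\bm\eta_i\cdot\bm\eta_j\,d\xh .
\]
We show that every symmetric matrix arises in this way; a linear right inverse then gives $\bm\xi_S$. It suffices to prove that a real symmetric matrix $(c_{ij})$ with $\sum c_{ij}\bm\eta_i\cdot\bm\eta_j=0$ on $\Sigma_q$ is zero.

In a stereographic coordinate $\zeta$, the field $\bm\eta_i$ corresponds to the form $\operatorname{Re}(g_i\,d\zeta)$ with $g_i$ holomorphic. Up to a positive factor independent of $i$ and $j$, $\bm\eta_i\cdot\bm\eta_j$ equals $\operatorname{Re}(g_i\overline{g_j})$. Hence
\[
\sum_{i,j}c_{ij}\,g_i(\zeta)\overline{g_j(\zeta')}
\]
vanishes for $\zeta=\zeta'$. It is holomorphic in $\zeta$ and antiholomorphic in $\zeta'$, so it vanishes identically. Thus $c_{ij}=0$, provided that the $g_i$ are linearly independent over $\mathbb C$.

Suppose that $\sum(a_i+\ii b_i)g_i=0$ with real $a_i,b_i$. Then $\sum a_i\bm\eta_i$ is obtained from $\sum b_i\bm\eta_i$ by a rotation through a right angle. Both fields are tangent to $\partial\Sigma_q$, so both vanish there. By the maximum principle they vanish in $\Sigma_q$, and $a_i=b_i=0$.
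\end{proof}

\subsection{Star-shaped polyhedra}

\begin{definition}[The polyhedra $\Omega_\eps$ and $\Omega_{\eps,h,S}$]\label{def:poly}
Fix a smooth nonincreasing function $\vartheta$ that equals $1$ near $0$ and $0$ on $[1,\infty)$. For small $\eps>0$, proceed as follows.
\begin{itemize}
\item \textbf{Step 1.} Let $\widetilde\Omega_\eps\supset\cC$ be the smooth star-shaped domain with radial function
\[
R_\eps(\xh)=\eps+\sum_q(R_q-\eps)\,\vartheta\big(\operatorname{dist}(\xh,\Sigma_q)/\eps\big).
\]
\item \textbf{Step 2.} Put $g(\bm x)=r/R_\eps(\xh)$. Triangulate the surface of $[-1,1]^3$ uniformly with a small mesh size $\delta=\delta(\eps)$. Let $g_\delta$ be linear on the cone over each triangle and equal to $g$ at the vertices. Set $\Omega_\eps=\{g_\delta<1\}$.
\item \textbf{Step 3.} Triangulate a large cube, which contains $\overline{\Omega_\eps}$ and the supports of the $\bm\xi_S$ in its interior, so that $\overline{\Omega_\eps}$ is a union of tetrahedra. Refine uniformly to obtain a shape-regular family with mesh sizes $h\to0$. Let $\bm\xi_{S,h}$ be the piecewise linear interpolant of $\bm\xi_S$.
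\item \textbf{Step 4.} Set $F_S=\mathrm{id}+\bm\xi_{S,h}$ and $\Omega_{\eps,h,S}=F_S(\Omega_\eps)$.
\end{itemize}
\end{definition}

For fixed $\eps$, $\nabla g_\delta\to\nabla g$ uniformly as $\delta\to0$. On the faces of $\Omega_\eps$ we have $\bm x\cdot\bm n=1/|\nabla g_\delta|>0$. We take $\delta(\eps)$ so small that $\bm x\cdot\bm n\ge R_q/2$ over $\Sigma_q$, and that $\overline{\Omega_\eps}\to\overline\cC$ in the Hausdorff distance.

We only use meshes with $h\le h(\eps)$, where $h(\eps)$ is so small that $\bm\xi_{S,h}$ is supported over $\Sigma$ and
\begin{equation}\label{eq:interp}
\|D\bm\xi_{S,h}-D\bm\xi_S\|_{L^\infty}\le\eps|S| .
\end{equation}
Then $\|\bm\xi_{S,h}\|_{W^{1,\infty}}\le C|S|$, with $C$ independent of $\eps$ and $h$. Consequently there is $s_0>0$, independent of $\eps$ and $h$, such that for $|S|\le s_0$ the map $F_S$ is a piecewise affine homeomorphism with $|DF_S-I|\le1/2$, and $\bm x\cdot\bm n$ stays positive on the faces that move. So $\Omega_{\eps,h,S}$ is a star-shaped polyhedron.

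\section{Spectral analysis}

We first state the two main results.

\begin{theorem}\label{thm:A}
Let $0<\nu_1\le\nu_2\le\dots\le\nu_m<9\nu_1$.

{\rm(a)} There is a star-shaped polyhedron without symmetry such that
\[
\lambda_i=\nu_i\quad(1\le i\le m),\qquad\lambda_{m+1}>\nu_m .
\]

{\rm(b)} For every $h_0>0$, there are a star-shaped polyhedron without symmetry and a tetrahedral mesh of it, of size at most $h_0$, such that
\[
\lambda_{i,h}=\nu_i\quad(1\le i\le m),\qquad\lambda_{m+1,h}>\nu_m .
\]
The shape-regularity constant of the mesh is bounded independently of $h_0$.
\end{theorem}

\begin{theorem}\label{thm:B}
{\rm(a)} There is an absolute constant $C$ such that every star-shaped domain satisfies
\[
\lambda_n\le C(n/j)^2\lambda_j\qquad\text{for all }1\le j\le n .
\]

{\rm(b)} Conversely, suppose that $0<\nu_1\le\dots\le\nu_m$ and $\nu_n\le A(n/j)^2\nu_j$ for $1\le j\le n\le m$. Then there is a star-shaped polyhedron with
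\[
\nu_n/(5A)\le\lambda_n\le10\,\nu_n\qquad(1\le n\le m).
\]

{\rm(c)} The supremum of $\lambda_2/\lambda_1$ over all star-shaped domains lies in $[9,289]$.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:B}, the bound on $\nu_m/\nu_1$ in Theorem \ref{thm:A} cannot simply be dropped. We do not know whether $9$ is the best constant, that is, whether $\lambda_2\le9\lambda_1$ on all star-shaped domains. Our polyhedra are far from convex, and we make no claim about multiplicities on convex cavities.
\end{remark}

\subsection{Prescribing the eigenvalues}

The low spectrum of $\Omega_\eps$ is close to that of the TEM modes. We remove the remaining error by a fixed point argument in $S$.

\begin{lemma}\label{lem:limit}
Assume \eqref{eq:thin}. If $\delta(\eps)$ is sufficiently small, then $\lambda_i(\Omega_\eps)\to\lambda_i^*$ as $\eps\to0$, for $1\le i\le M$. Moreover, let $I=\{i:\lambda_i^*=\mu\}$ with $\mu<\lambda_M^*$. Then $\operatorname{span}\{\bE_i(\Omega_\eps):i\in I\}$ has an $L^2$-orthonormal basis $(\bE_i^\eps)_{i\in I}$ such that, after extension by zero,
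\begin{equation}\label{eq:fields}
\bE_i^\eps\to\bE_i^*,\qquad\curl\bE_i^\eps\to\sqrt\mu\,\bH_i^*\qquad\text{in }L^2(\R^3)^3 .
\end{equation}
\end{lemma}

The proof is given in the appendix.

\begin{proof}[\bf Proof of Theorem \ref{thm:A}]
Let $\mu_1<\dots<\mu_Q$ be the distinct values among the $\nu_i$, with multiplicities $m_q$, and take $M=m+1$. Then $\lambda_i^*=\nu_i$ for $i\le m$, and $\lambda_{m+1}^*=9\nu_1$.

Let $X=\bH_0(\curl;\Omega_\eps)$ for (a), and let $X$ be the edge element space on $\Omega_\eps$ for (b). By Theorem \ref{thm:fem}, we may decrease $h(\eps)$ so that the conclusions of Lemma \ref{lem:limit} also hold for the discrete eigenpairs, uniformly in $h\le h(\eps)$. We can therefore treat both cases together, writing $\lambda_i$ and $\bE_i^\eps$ for the quantities on $X$. Below, constants are independent of $\eps$, $h$ and $S$, and $o(1)$ tends to zero with $\eps$, uniformly in $h\le h(\eps)$ and $|S|\le s_0$.

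The covariant transformation $\hat\bu\mapsto DF_S^{\mathsf T}(\hat\bu\circ F_S)$ maps the corresponding space on $\Omega_{\eps,h,S}$ onto $X$. In case (b), this holds because $F_S$ is affine on each tetrahedron. The eigenvalue problem on $\Omega_{\eps,h,S}$ becomes $a_S(\bu,\bv)=\lambda b_S(\bu,\bv)$ on $X$, where
\begin{gather*}
a_S(\bu,\bv)=(G_S\curl\bu,\curl\bv),\qquad b_S(\bu,\bv)=(G_S^{-1}\bu,\bv),\\
G_S=\frac{DF_S^{\mathsf T}DF_S}{\det DF_S}=I+\Theta(\bm\xi_{S,h})+O(|S|^2).
\end{gather*}

Fix $q$, and put $c_S=a_S-\mu_qb_S$ and $W_q=\operatorname{span}\{\bE_i^\eps:i\in I_q\}$. Split $X=W_q\oplus W_q^\perp$ in the $\bH(\curl)$ inner product. The form $c_0$ is block diagonal. On $W_q^\perp$, its operator is diagonal with entries $(\lambda-\mu_q)/(\lambda+1)$, where $\lambda=0$ or $\lambda=\lambda_i$ with $i\notin I_q$. By Lemma \ref{lem:limit}, these entries are bounded away from zero for small $\eps$.

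Since $\|c_S-c_0\|\le C|S|$, after decreasing $s_0$ the block of $c_S$ on $W_q^\perp$ has a uniformly bounded inverse, and the off-diagonal blocks are $O(|S|)$. The Schur complement of $c_S$ on $W_q$ is thus a symmetric matrix $\Gamma_q(S)$, continuous in $S$, and
\begin{align*}
\Gamma_q(S)_{ij}
&=c_0(\bE_i^\eps,\bE_j^\eps)+(\Theta(\bm\xi_{S,h})\curl\bE_i^\eps,\curl\bE_j^\eps)
+\mu_q(\Theta(\bm\xi_{S,h})\bE_i^\eps,\bE_j^\eps)+O(|S|^2)\\
&=(S_q)_{ij}+o(1)+O(|S|^2).
\end{align*}
In the last step we used $\lambda_i\to\mu_q$ for $i\in I_q$, together with \eqref{eq:interp}, \eqref{eq:fields} and Lemma \ref{lem:trans}.

Put $\Gamma=(\Gamma_1,\dots,\Gamma_Q)$. We have shown that $|S-\Gamma(S)|\le e_\eps+C|S|^2$, where $0<e_\eps\to0$. For small $\eps$, the map $S\mapsto S-\Gamma(S)$ sends the ball $|S|\le2e_\eps$ into itself. By Brouwer's theorem, $\Gamma(S)=0$ for some $S$ in this ball. The kernel of $c_S$ is isomorphic to that of its Schur complement. Hence, for this $S$, each $\mu_q$ is an eigenvalue of multiplicity exactly $m_q$.

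As $G_S=I+o(1)$, the min-max principle on $X/\ker\curl$ shows that the deformation changes every positive eigenvalue by a factor $1+o(1)$. So the $(m+1)$-st eigenvalue is $9\nu_1+o(1)>\nu_m$, and the first $m$ eigenvalues are exactly $\nu_1,\dots,\nu_m$.

It remains to exclude symmetries. Otherwise, there is a sequence $\eps\to0$ along which some of these polyhedra have a nontrivial isometry. This isometry fixes the centroid, so its linear part is not $I$, and one of its powers has a linear part $U$ with $\|U-I\|\ge1$. The closures of the polyhedra converge to $\overline\cC$. A subsequence of these powers therefore converges to a nontrivial isometry of $\overline\cC$, which is impossible.

We now fix a small $\eps$, which proves (a). For (b), we take $h\le\min\{h(\eps),h_0/2\}$ and use the image of the mesh under $F_S$. Its size and shape regularity are controlled because $|DF_S-I|\le1/2$.
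\end{proof}

\subsection{The growth estimate}

In this subsection, $\Omega$ is any star-shaped domain, $N(t)=\#\{i:k_i\le t\}$, and all constants are absolute. We define the radial flux
\[
\Phi(\bv,\bu)=(\xh\times\bv,\bu)=\langle\bv^\tg,(\bu\times\xh)^\tg\rangle .
\]
The first lemma turns each eigenfunction with $1<k_i\le2$ into a pair of fields with a definite flux.

\begin{lemma}\label{lem:flux}
Let $1<k_i\le2$ and $\bm f_i=k_i(\bE_i\times\xh)^\tg+\frac12\bH_i^\tg$. There are real fields $\bv_i\in\bH(\curl;\Omega)$ and $\bu_i\in\bH_0(\curl;\Omega)$, with $\bH(\curl)$ norms at most $C$, such that
\[
(\bv_i)_r=0,\qquad\bv_i^\tg=J_{1/2}\bm f_i\ \text{ in }\Omega,\qquad\Phi(\bv_i,\bu_i)\ge\tfrac14 .
\]
\end{lemma}

\begin{proof}
We omit the index $i$. Set $\bv=e^{-r/2}P(e^{r/2}\bH)$. By Lemma \ref{lem:pot}(a), $\bv$ has the stated components and
\[
\curl\bv=k\bE+\tfrac12\xh\times(\bH-\bv).
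\]
Since $\|\bm f\|_*\le5/2$, we get $\|\bv\|\le5$ and $\|\curl\bv\|\le5$. The identity $(\curl\bv,\bE)=k(\bv,\bH)$ gives
\begin{equation}\label{eq:key}
k(\bv,\bH)+\tfrac12\Phi(\bv,\bE)=k+\tfrac12\Phi(\bH,\bE)\ge\tfrac12 .
\end{equation}

We now approximate the first term of \eqref{eq:key} by a flux. Let $\bm y=J_{1/2}\bm f$ on the whole half-line. Then $\bm y(0)=\bm0$ and $\|\partial_r\bm y\|_*=\|\bm f-\bm y/2\|_*\le5$. Consequently,
\[
\|\bm y-\sigma J_\sigma\bm y\|_*=\|J_\sigma\partial_r\bm y\|_*\le5/\sigma,\qquad
\|(1-\chi)\bm y\|_*\le10/\sigma .
\]
Both $\bH^\tg$ and $J_\sigma^*\bH^\tg$ vanish outside $\Omega$, so
\[
|\Phi(\bv,Z_\sigma\bE)-k(\bv,\bH)|=k\,|\langle\sigma J_\sigma(\chi\bm y)-\bm y,\bH^\tg\rangle|\le30/\sigma .
\]
Take $\sigma=120$ and $\bu=\frac12\bE+Z_\sigma\bE$. The assertion follows from \eqref{eq:key} and Lemma \ref{lem:pot}(b).
\end{proof}

\begin{lemma}\label{lem:count}
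For $0<t\le T$, it holds that $N(t)/t\le C\,N(T)/T$.
\end{lemma}

\begin{proof}
Let $n\ge1$ be an integer. For $1<k_i\le2$ and integers $\ell$ with $n<\ell\le2n$, put
\[
\bv_{i\ell}=e^{\ii\ell r}\bv_i,\qquad\bu_{i\ell}=e^{\ii\ell r}\bu_i .
\]
The curls of these fields have norm at most $C_1n$, for an absolute constant $C_1\ge1$. Since $\bv_i$ and $\bu_i$ are real,
\[
|(\curl\bv_{i\ell},\bu_{i\ell})|=|(\curl\bv_i,\bu_i)+\ii\ell\,\Phi(\bv_i,\bu_i)|\ge n/4 .
\]
Expand the left-hand side by \eqref{eq:expand}, and set $T_n=8C_1^2n$. The terms with $k_p>T_n$ contribute at most $(C_1n)^2/T_n=n/8$. The other terms contribute at most $C_1n(\sum_{k_p\le T_n}|(\bv_{i\ell},\bH_p)|^2)^{1/2}$. Therefore,
\begin{equation}\label{eq:lower}
\sum_{k_p\le T_n}|(\bv_{i\ell},\bH_p)|^2\ge(8C_1)^{-2}.
\end{equation}

Next we bound the sum over $i$ and $\ell$ for a fixed $p$. The systems $\{(\bE_i\times\xh)^\tg\}$ and $\{\bH_i^\tg\}$ are images of orthonormal systems under contractions. Hence $\sum_{1<k_i\le2}|\langle\bm f_i,\bm g\rangle|^2\le\frac{25}4\|\bm g\|_*^2$ for every $\bm g$. Moreover,
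\[
(\bv_{i\ell},\bH_p)=\langle\bm f_i,J_{1/2}^*(e^{-\ii\ell r}\bH_p^\tg)\rangle ,
\]
and $J_{1/2}^*$ is the restriction of a convolution on $\R$ whose Fourier multiplier has squared modulus $(\frac14+\zeta^2)^{-1}$. Plancherel's theorem yields
\begin{equation}\label{eq:upper}
\sum_{i,\ell}|(\bv_{i\ell},\bH_p)|^2\le\frac{25}4\,\sup_{\zeta\in\R}\sum_{\ell\in\mathbb Z}\frac1{\frac14+(\zeta-\ell)^2}\le C .
\end{equation}

Summing \eqref{eq:lower} over $i,\ell$ and \eqref{eq:upper} over $k_p\le T_n$, we find $n(N(2)-N(1))\le CN(T_n)$. It follows that
\[
N(2)-N(1)\le C\,N(T)/T\qquad\text{for all }T\ge2 .
\]
Indeed, we take $n=\lfloor T/(8C_1^2)\rfloor$ if $T\ge8C_1^2$, and the bound is trivial for $2\le T<8C_1^2$. Applying it to the dilates of $\Omega$ gives $N(t)-N(t/2)\le Ct\,N(T)/T$ for $0<t\le T$. We conclude by adding these inequalities for $t,t/2,t/4,\dots$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:B}]
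(a) We may assume $k_j<k_n$. Apply Lemma \ref{lem:count} with $t=k_j$, and let $T$ increase to $k_n$. This gives $j/k_j\le Cn/k_n$.

(b) Put $w_n=\sqrt{\nu_n}$ and $s_0=0$. For $n=1,\dots,m$, if $s_{n-1}<n/w_n$, we select the index $n$ and set $s_n=s_{n-1}+1/w_n$. Otherwise we set $s_n=s_{n-1}$. By induction, $s_n\ge n/w_n$. If $j\le n$ is the last selected index, then
\[
s_n=s_j<(j+1)/w_j\le2\sqrt A\,n/w_n .
\]
For each selected $j$, take one cone with $\mu_q=\nu_j$ and $m_q=1$. The number of its TEM frequencies $w_j,3w_j,\dots$ in $(0,t]$ is zero for $t<w_j$, and it lies between $t/(3w_j)$ and $t/w_j$ for $t\ge w_j$.

So at least $w_ns_n\ge n$ frequencies lie in $(0,3w_n]$. If $t<w_n/(2\sqrt A)$, then $t<w_n$ because $A\ge1$, and at most $ts_n<n$ frequencies lie in $(0,t]$. Hence $\nu_n/(4A)\le\lambda_n^*\le9\nu_n$. Lemma \ref{lem:limit} with $M=m$ gives the assertion.

(c) The lower bound follows from Lemma \ref{lem:limit} with $Q=m_1=1$ and $M=2$. For the upper bound, we adapt the trial functions of Payne, P\'olya and Weinberger \cite{PPW}. Let $r_0$ and $\varsigma^2$ be the mean and the variance of $r$ under the probability density $\frac12(|\bE_1|^2+|\bH_1|^2)$. Set $\bv=(r-r_0)\bH_1$ and $\bu=(r-r_0)\bE_1$. Then $v_1+u_1=0$, so $v_1u_1\le0$, and \eqref{eq:expand} gives
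\[
2k_2(\curl\bv,\bu)\le\|\curl\bv\|^2+\|\curl\bu\|^2 .
\]
Here $\curl\bv=k_1\bu+\xh\times\bH_1$ and $\curl\bu=k_1\bv+\xh\times\bE_1$. Also, $(\xh\times\bH_1)\cdot\bu+(\xh\times\bE_1)\cdot\bv=0$ pointwise. Thus the left-hand side equals $2k_1k_2\varsigma^2$, and the right-hand side is at most $2k_1^2\varsigma^2+2$. We obtain
\begin{equation}\label{eq:ppw}
k_1k_2\le k_1^2+\varsigma^{-2}.
\end{equation}

By Lemma \ref{lem:pot}(a), $1=(P\bH_1,\bH_1)=k_1\langle J_0(\bE_1\times\xh)^\tg,\bH_1^\tg\rangle$. Let $w(r)=1+(r-r_0)^2/\varsigma^2$. The substitution $dt=dr/w$ maps $(0,\infty)$ onto an interval of length at most $\pi\varsigma$, and the Volterra operator on an interval of length $L$ has norm $2L/\pi$. Therefore,
\[
1/k_1\le2\varsigma\,\|\sqrt w\,\bE_1\|\,\|\sqrt w\,\bH_1\|\le4\varsigma .
\]
Together with \eqref{eq:ppw}, this gives $k_2\le17k_1$.
\end{proof}

\section{Examples}

The following examples are consequences of the results above and involve no computation.

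\begin{example}
Take one cone over an annulus. By Lemma \ref{lem:limit}, for each $n$ there are star-shaped polyhedra with $\lambda_n/\lambda_1$ arbitrarily close to $(2n-1)^2$. So the exponent $2$ in \eqref{eq:growth} cannot be lowered, although the exponent in Weyl's law is $2/3$.
\end{example}

\begin{example}
The choice $\nu_1=\dots=\nu_m$ gives a star-shaped polyhedron without symmetry whose principal eigenvalue has multiplicity exactly $m$. The choice $\nu_2=\dots=\nu_m=(1+\gamma)\nu_1$ gives a simple principal eigenvalue with any relative gap $\gamma\in(0,8)$. These polyhedra satisfy the geometric assumptions of \cite{LXZ}. They are specially tuned, so they do not conflict with what is observed on typical domains. They do show that star-shapedness and the absence of symmetry imply neither the simplicity assumption nor a bound on $\lambda_2/(\lambda_2-\lambda_1)$, the quantity that governs the norm equivalence in the PHJD analysis.
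\end{example}

\begin{example}
Let $\nu_i=2^i$ for $1\le i\le m$. By \cite{Gue}, this sequence is the beginning of a cavity spectrum for every $m$. By Theorem \ref{thm:A}, the cavity can be star-shaped if $m\le4$. By Theorem \ref{thm:B}, it cannot be star-shaped once $2^{m-1}>Cm^2$, even though all consecutive ratios equal $2$.
\end{example}

\appendix
\section{The proof of Lemma \ref{lem:limit}}

Constants in this appendix may depend on $\Sigma$, the $R_q$ and $M$, but not on $\eps$. Let $B_\eps=\{r<\eps\}$ and $D_\eps=B_\eps\cup\cC\subset\widetilde\Omega_\eps$. In Steps 1 and 2, $\bv$ is a smooth field on $\R^3$ and $a=\|\curl\bv\|^2_{L^2(\widetilde\Omega_\eps)}$.

\medskip\noindent\textbf{Step 1. Reduction to $D_\eps$.}
Let $\bm Y$ be a smooth tangent field on $\Sp$ that equals $-\nabla_Sd$ near $\partial\Sigma$, where $d$ is the signed distance to $\partial\Sigma$, positive outside $\Sigma$. Let $\Psi_t$ be the flow of the Lipschitz field $\bm X(\bm x)=r\bm Y(\xh)$. It preserves $r$, and $D\Psi_t=I+O(t)$.

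If $\bm x\in\widetilde\Omega_\eps$ and $r\ge\eps$, then $\operatorname{dist}(\xh,\Sigma_q)<\eps$ and $r<R_q$ for some $q$. The flow decreases this distance at unit speed until $\xh$ enters $\Sigma_q$, where it stays. Hence $\Psi_t(\widetilde\Omega_\eps)\subset\widetilde\Omega_\eps$ for $t\ge0$, and $\Psi_\eps(\widetilde\Omega_\eps)\subset D_\eps$. With $\Psi_t^*\bv=D\Psi_t^{\mathsf T}(\bv\circ\Psi_t)$, Cartan's formula reads
\[
\Psi_\eps^*\bv-\bv=\nabla\int_0^\eps(\bv\cdot\bm X)\circ\Psi_t\,dt+\int_0^\eps\Psi_t^*(\curl\bv\times\bm X)\,dt .
\]
Since $\Psi_\eps^*$ maps $\nabla H^1(D_\eps)$ into $\nabla H^1(\widetilde\Omega_\eps)$, we get
\begin{equation}\label{eq:retract}
|\bv|_{\widetilde\Omega_\eps}\le(1+C\eps)|\bv|_{D_\eps}+C\eps\sqrt a ,
\end{equation}
where $|\bv|_{D_\eps}$ is the $L^2(D_\eps)$ distance from $\bv$ to $\nabla H^1(D_\eps)$.

\medskip\noindent\textbf{Step 2. Lower bounds.}
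Let $\bm\alpha=(P\bv)^\tg$. Since $\bm\alpha(0)=\bm0$, \eqref{eq:polar} shows that the squared norm of $P\bv$ on $\widetilde\Omega_\eps\cap B_{2\eps}$ is at most $C\eps^2a$. For $0<r<R_q$, decompose $\bm\alpha(r)=\bm\eta(r)+\nabla_S\phi(r)+\bm\beta(r)$ on $\Sigma_q$ by \eqref{eq:hodge}. The decomposition commutes with $\partial_r$, which we denote by a prime. With norms taken over $\Sigma_q$,
\begin{equation}\label{eq:energy}
a\ge\sum_q\int_0^{R_q}\big(\|\bm\eta'\|^2+\|\nabla_S\phi'\|^2+r^{-2}\|\rot_S\bm\alpha\|^2\big)\,dr .
\end{equation}

Let $\chi$ be the cutoff of Lemma \ref{lem:pot} with $\sigma=1/\eps$. The function $\chi\phi$, extended by zero to $B_\eps$, belongs to $H^1(D_\eps)$. On the cones, $P\bv-\nabla(\chi\phi)$ has tangential component $\bm\eta+\bm\beta+(1-\chi)\nabla_S\phi$ and radial component $-\chi\phi'-\chi'\phi$. Using $r|\chi'|\le2$, \eqref{eq:hodge} and the bound on $B_{2\eps}$, we obtain
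\[
|\bv|_{D_\eps}^2\le\sum_q\int_0^{R_q}\big(\|\bm\eta\|^2+c_\Sigma^2\|\rot_S\bm\alpha\|^2+2c_\Sigma^2r^2\|\nabla_S\phi'\|^2\big)\,dr+C\eps^2a .
\]

Let $i\le M$, and impose the $i-1$ conditions $(P\bv,\bH_j^*)=0$ for $j<i$. The functions $\sin(\kappa r)$ in \eqref{eq:tem} are the Dirichlet--Neumann eigenfunctions of $(0,R_q)$, and $\bm\eta(0)=\bm0$. Hence $\lambda_i^*\sum_q\int\|\bm\eta\|^2\le\sum_q\int\|\bm\eta'\|^2$. Combining this with \eqref{eq:thin}, \eqref{eq:energy} and \eqref{eq:retract} gives
\[
|\bv|_{\widetilde\Omega_\eps}^2\le(1/\lambda_i^*+C\eps)\,a .
\]
The imposed conditions are continuous on $\bH(\curl;\widetilde\Omega_\eps)$, so the smooth fields that satisfy them are dense in their common kernel. By the min-max principle, $\liminf\lambda_i(\widetilde\Omega_\eps)\ge\lambda_i^*$.

\medskip\noindent\textbf{Step 3. Trial fields.}
Extend each $\bm\eta_i$ to a smooth field with $\rot_S\bm\eta_i=0$ on a neighborhood of $\overline{\Sigma_q}$. This is possible because, on a collar of a boundary curve, $\bm\eta_i$ is a gradient plus a multiple of the gradient of the angular coordinate. For $i\le M$, define $\bm w_i$ on $\widetilde\Omega_\eps$ by $(\bm w_i)_r=0$ and
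\[
\bm w_i^\tg=\sqrt{2/R_q}\,\sin\big(\kappa_i(r-\eps)_+\big)\,\bm\eta_i
\]
over the $\eps$-neighborhood of $\Sigma_q$, and by zero elsewhere. Then $\bm w_i\in\bH(\curl;\widetilde\Omega_\eps)$. Outside $\cC$, the functions $\bm w_i^\tg$ and $\partial_r\bm w_i^\tg$ are bounded and supported in a set of $dr\,d\xh$-measure $O(\eps)$. So, extending each of $\bm w_i$ and $\curl\bm w_i$ by zero,
\begin{equation}\label{eq:trial}
\bm w_i\to\bH_i^*,\qquad\curl\bm w_i\to\kappa_i\bE_i^*\qquad\text{in }L^2(\R^3)^3 .
\end{equation}
On $\cC$, the field $\bm w_i$ is orthogonal to all gradients, since $\bm\eta_i\perp\nabla_SH^1(\Sigma_q)$. Its projection onto $\nabla H^1(\widetilde\Omega_\eps)$ therefore tends to zero.

\medskip\noindent\textbf{Step 4. Passage to polyhedra.}
The map $\bm x\mapsto\bm x\,g(\bm x)/g_\delta(\bm x)$ sends $\widetilde\Omega_\eps$ onto $\Omega_\eps$. For fixed $\eps$, its derivative tends to $I$ uniformly as $\delta\to0$. The covariant transformation changes $\|\bv\|$, $\|\curl\bv\|$ and $|\bv|_\Omega$ by factors that tend to $1$ uniformly in $\bv$. It also moves each fixed field, and its curl, by an amount that tends to zero in $L^2(\R^3)^3$. So for sufficiently small $\delta(\eps)$, the conclusions of Steps 2 and 3 hold on $\Omega_\eps$.

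After subtracting its gradient part, we may assume that $\bm w_i\perp\nabla H^1(\Omega_\eps)$ and that \eqref{eq:trial} still holds. The min-max principle now gives $\limsup\lambda_i(\Omega_\eps)\le\lambda_i^*$. This proves the convergence of the eigenvalues.

\medskip\noindent\textbf{Step 5. Eigenfunctions.}
Put $c_{ip}=(\bm w_i,\bH_p)$, where the eigenpairs are those of $\Omega_\eps$. By \eqref{eq:expand} and \eqref{eq:trial},
\begin{equation}\label{eq:coef}
\sum_pc_{ip}c_{jp}\to\delta_{ij},\qquad\sum_p(\lambda_p-\lambda_i^*)c_{ip}^2\to0\qquad(i,j\le M).
\end{equation}
We argue by induction over the distinct values $\mu<\lambda_M^*$. Assume that $c_{jp}\to0$ whenever $p<\min I\le j\le M$; for the lowest value there is nothing to assume.

Let $i\in I$. In the second sum of \eqref{eq:coef}, the terms with $p\le\max I$ tend to zero. For $p>\max I$, the numbers $\lambda_p-\mu$ are bounded below by a positive constant. Hence
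\[
\sum_{p\notin I}(1+\lambda_p)c_{ip}^2\to0 .
\]
By the first relation in \eqref{eq:coef}, the matrix $(c_{ip})_{i,p\in I}$ is within $o(1)$ of an orthogonal matrix $(O_{ip})$. The same relation then gives $c_{jp}\to0$ for $p\in I$ and $\max I<j\le M$, which continues the induction.

Finally, set $\bE_i^\eps=\sum_{p\in I}O_{ip}\bE_p$. Then $\bE_i^\eps=\mu^{-1/2}\curl\bm w_i+o(1)$ and $\curl\bE_i^\eps=\sqrt\mu\,\bm w_i+o(1)$ in $L^2$. Thus \eqref{eq:fields} follows from \eqref{eq:trial}. \qed

\end{document}
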